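# Linear-Time Causal Regression on Mixed Data with Application to Minimax-Optimal Pricing

Claude

*Autonomous unpublished manuscript*

## Abstract

Prescriptive pricing needs the structural equation of sales, and ordinary regression does not deliver it when some recorded variables are effects of sales. Wei, Feng and Liu addressed this with a causal model combining Laplace and logistic equations, a bivariate identifiability theorem, and an exponential-time search over variable orders. We show that no such search is needed to learn demand. In a larger model, which allows nonlinear mechanisms and some hidden variables, any continuous linear equation can be learned from $N$ records of $D$ variables in time $O(N(D+\log N))$. We assume bounded conditioning and summable influences, but no faithfulness, minimum edge strength or bound on in-degree. For an equation with $k$ causes and Laplace noise, the squared error is $O(k\log D\log N/N)$ and the resulting prices lose $O(k\sqrt{\log D\log N/N})$ profit per product. Both rates are minimax optimal for sparse equations when $D$ is polynomial in $N$. In this model, not knowing the causal order therefore costs exactly a factor $\log N$ in squared error.

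## 1 Introduction

A prescriptive pricing system first estimates how sales respond to prices and then optimizes the estimated profit [Ito and Fujimaki, 2017]. The first stage is a causal problem. Historical records contain causes of sales, such as weather, together with effects of sales, such as restocking or a promotion launched after a slow morning. A regression that confuses the two can predict well and still recommend bad prices.

Wei *et al.* [2018] asked for a demand model that handles mixed data types, recovers the true coefficients, and can be learned quickly. They gave continuous variables linear equations with Laplace noise and binary variables logistic equations. Their identifiability analysis covers two variables, and their search is exponential in the size of the largest strongly connected component of a candidate graph. They left open how much data and computation are needed for nearly optimal prices.

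Most later work on mixed data concerns identifiability. Li and Shimizu [2018] studied a similar model, and Zeng *et al.* [2022] gave sufficient conditions in the multivariate case. Other mixed models are treated in [Yao *et al.*, 2025; Maeda *et al.*, 2025; Mishra and Mitra, 2026]. Deng *et al.* [2026] obtained finite-sample bounds for generalized linear networks. Their bounds concern global minimizers of a nonconvex program, and require a minimum edge strength, a likelihood gap between orders, and $N\gtrsim D^4$.

High-dimensional guarantees exist for purely linear non-Gaussian models [Shimizu *et al.*, 2006; Wang and Drton, 2020], including the optimal sample size for structure recovery [Oh *et al.*, 2025]. They rely on every variable being a linear mixture of independent noises, which fails once a binary variable has a parent. Bodik and Chavez-Demoulin [2025] study the causes of a single target, but their criterion identifies at most one parent in linear models.

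We use the fact that the Laplace density has a corner, while logistic mechanisms are analytic and can neither create nor move a corner. Manring and Huang [2026] use this contrast to prove identifiability in nonlinear independent component analysis. Here it yields an algorithm and sharp rates. We make three contributions.

**Causal regression in linear time:** We recover one equation without learning the rest of the graph, from a number of records logarithmic in $D$ (Theorem 1). To our knowledge, no polynomial-time finite-sample guarantee was known for the mixed model.

**Profit guarantee:** We bound the profit lost by optimizing the learned demand, for arbitrary price constraints (Theorem 3).

**The cost of an unknown graph:** We prove matching lower bounds (Theorem 4). The optimal squared error exceeds the sparse regression rate $k\log D/N$ [Raskutti *et al.*, 2011] by a factor $\log N$.

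## 2 Mixed Causal Modeling

We observe $N$ independent records of $X=(X_1,\dots,X_D)$. The variables are generated along an unknown finite directed acyclic graph (DAG) with two kinds of nodes. A *linear node* $j\in\mathcal C$ satisfies

$$X_j=\alpha_j+\sum_l\beta_{jl}X_l+\varepsilon_j, \tag{1}$$

where $\varepsilon_j$ has density $f_j$ and is independent of all earlier variables. A *general node* $j\notin\mathcal C$ has conditional law

$$P(dx_j\mid \text{parents})\ \propto\ \exp\Big(\sum_{l\in\mathcal C}\beta_{jl}\,t_{jl}(x_j)X_l\Big)\,Q_j(dx_j\mid\text{general parents}). \tag{2}$$

Here $|t_{jl}|\le1$ and $Q_j$ is an arbitrary Markov kernel. In both equations $\beta_{jl}=0$ unless $l$ is a parent of $j$. Linear nodes and their parents are observed. Other nodes may be hidden.

A logistic node is the case of (2) with $t_{jl}(x)=x$ on $\{0,1\}$. Equation (2) also covers categorical variables, prices chosen from a finite ladder, arbitrary exogenous variables, and transformations of general nodes such as $1/p$ or $\ln p$.

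Put $Y_0=1$ and $Y_l=X_l-\mathbb EX_l$ for $1\le l\le D$. Then $\varepsilon_j=w_j\cdot Y$, where $w_{j0}=\mathbb E\varepsilon_j$, $w_{jj}=1$, and $w_{jl}=-\beta_{jl}$ otherwise. Let $B=(\beta_{jl})_{j,l\in\mathcal C}$, with entrywise absolute value $|B|$. We write $\|\cdot\|$ for the Euclidean or operator norm.

**Definition 1 (Regular Model)** *For $\lambda\ge2$, the class $\mathcal M(\lambda)$ consists of the models that satisfy the following conditions for every $j\in\mathcal C$.*

*(A1) The density $f_j$ is positive and continuous. On each closed half-line it is $C^2$, with $|f_j'|,|f_j''|\le\lambda f_j$. Its two branches at $0$ extend holomorphically to $|\zeta|<1/\lambda$ with modulus at most $\lambda$. It has a corner: $\kappa_j:=f_j'(0-)-f_j'(0+)\ge1/\lambda$.*

*(A2) For every unit vector $a$, we have $\mathbb E(a\cdot Y)^2\ge1/\lambda$ and $\mathbb E(a\cdot Y)^4\le\lambda$.*

*(A3) We have $\|w_j\|_1\le\lambda$ and $1+\sum_n|\beta_{nj}|\le\lambda$, the sum running over all nodes. The row and column sums of $\sum_{n\ge0}|B|^n$ are at most $\lambda$.*

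Condition (A1) includes Laplace and asymmetric Laplace noise, and finite scale mixtures of them. Condition (A2) is a design condition of the kind used in ordinary regression. Condition (A3) limits the total influence of a variable, but not the degrees or the depth of the graph. Every model of Wei *et al.* [2018], with any coefficients and intercepts, lies in $\mathcal M(\lambda)$ for some $\lambda$.

Throughout, $C$, $c$ and the constants in $O(\cdot)$ are positive and depend only on $\lambda$.

### 2.1 Learnability of the Mixed Causal Model

Fix a target $i\in\mathcal C$. Let $\gamma=1$ if $\varepsilon_i$ is known to be Laplace, with unknown scale, and let $\gamma=2$ otherwise. Set

$$\tau^2=\frac{\log(D/\delta)\,(\log N)^\gamma}{N}. \tag{3}$$

**Theorem 1** *Let $D\ge2$, $0<\delta\le1/2$ and $N\ge C\log(D/\delta)$. Algorithm 1 uses $O(N(D+\log N))$ elementary operations. For every model in $\mathcal M(\lambda)$, with probability at least $1-\delta$ its output satisfies*

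$$\|\hat\beta_i-\beta_i\|^2\le C\min(k\tau^2,\tau),\qquad \|\hat\beta_i-\beta_i\|_1\le Ck\tau .$$

*Here $k\ge1$ is any bound on the number of parents of $i$. The algorithm is not told $k$, the causal order, or which other nodes are linear.*

Letting $N\to\infty$ shows that all coefficients into linear nodes are identifiable, for every parameter value and any number of variables.

Two examples delimit the theorem. First, it cannot extend to all nodes, since logistic equations with intercepts generate any positive $2\times2$ table in either direction. Second, non-Gaussianity alone cannot replace (A1). Let $Z$ be a fair bit and $X=Z+\varepsilon$, where $\varepsilon$ has density proportional to $\exp(-e^2/2)(2+\cos2\pi e)$. The log-odds of $Z$ given $X$ equal $X-1/2$, so the reverse model fits exactly.

Section 3 develops the algorithm, and Appendix B completes the proof.

## 3 Causal Inference

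The algorithm finds a bounded set of relevant variables, selects a rough equation on that set, and refines it using all variables. Each step must tolerate unknown effects of the target among the regressors.

### 3.1 The Corner Identity

Fix $j\in\mathcal C$. Let $\omega$ collect the other noises and the values of all general nodes. Solving (1) gives

$$Y=Y^\circ(\omega)+\varepsilon_jd_j,$$

where $d_j$ is column $j$ of $(I-B)^{-1}$, padded with zeros. Thus $\|d_j\|_1\le\lambda$, $w_j\cdot d_j=1$ and $w_j\cdot Y^\circ=0$.

The law of $(\varepsilon_j,\omega)$ is $f_j(e)\pi_\omega(e)\,de\,\nu(d\omega)$. Here $\nu$ is the product of the other noise laws and the kernels $Q_n$, and $\pi_\omega(e)$ is the product of the normalized exponential factors in (2). The probability measure $\pi_\omega(e)\nu(d\omega)$ is the conditional law of $\omega$ given $\varepsilon_j=e$. We write $\mathbb E^\circ$ for expectation under it at $e=0$, and set

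$$V_j(e)=\mathbb E[YY^T\mid\varepsilon_j=e],\qquad H_j=\kappa_jV_j(0),\qquad r_0=1/(4\lambda^2).$$

**Lemma 1** *Let $a$ be a unit vector, and let $v=u\cdot d_j\ne0$.*

*(a) We have $\mathbb E^\circ(a\cdot Y^\circ)^4\le C$, and $V_j$ extends holomorphically to $|\zeta|<r_0$ with norm at most $C$. There are constants $c_1<C_1$ such that $\|H_j\|\le C_1$, and $a^TH_ja\ge c_1$ whenever $a_j=0$.*

*(b) For measurable $\phi\ge0$, we have $\mathbb E[\phi(u\cdot Y)(1+(a\cdot Y)^2)]\le C|v|^{-1}\int\phi$.*

*(c) Let $\chi\in C^2_c(\mathbb R)$, and let $P(y)=\prod_n(a^{(n)}\cdot y)$ have at most three factors, each with $\|a^{(n)}\|=1$. Then*

$$v^2\,\mathbb E[\chi''(u\cdot Y)P(Y)]=-\kappa_j\,\mathbb E^\circ[\chi(u\cdot Y^\circ)P(Y^\circ)]+\mathbb E[\chi(u\cdot Y)\varrho], \tag{4}$$

*where $|\varrho|\le C\prod_n(1+|a^{(n)}\cdot Y|)$.*

Identity (4) says that two derivatives in the direction $d_j$ expose the corner of equation $j$ and no other singularity. The proof is in Appendix A.

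### 3.2 Covariance-Based Search Space Cutting

Without faithfulness, a parent can be uncorrelated with its child. We show that a strong parent is nevertheless close to its child in the covariance graph. This graph is also used for screening in regression [Jin *et al.*, 2014].

Given $\xi\in(0,1)$, put $\eta=\xi^2/(2\lambda^3)$ and $R=\lceil2\lambda^4/\xi^2\rceil$. Join two observed variables when their covariance has absolute value at least $\eta$. Let $\mathcal N_r(j)$ be the ball of radius $r$ around $j$.

**Lemma 2** *For $j\in\mathcal C$, the part of $\beta_j$ outside $\mathcal N_R(j)$ has norm at most $\xi$.*

Proof: For some $r<R$, the part $\beta^{\rm mid}$ of $\beta_j$ on $\mathcal N_{r+1}(j)\setminus\mathcal N_r(j)$ has $\ell_1$ norm at most $\lambda/R$. Let $\beta^{\rm in}$ be the part on $\mathcal N_r(j)$, and $\beta^{\rm out}$ the part outside $\mathcal N_{r+1}(j)$. Since $\varepsilon_j$ is independent of the parents of $j$,

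$$\begin{aligned}\mathrm{Var}(\beta^{\rm out}\cdot Y)&=\mathrm{Cov}(Y_j-\beta^{\rm in}\cdot Y,\ \beta^{\rm out}\cdot Y)-\mathrm{Cov}(\beta^{\rm mid}\cdot Y,\ \beta^{\rm out}\cdot Y)\\&\le\lambda^2\eta+\lambda^3/R .\end{aligned}$$

The first covariance involves only nonadjacent pairs, and the second is bounded by (A2). Using (A2) again gives $\|\beta^{\rm out}\|^2\le\lambda^3\eta+\lambda^4/R\le\xi^2$. ■

Each row of the covariance matrix has norm at most $\lambda$. Hence all degrees are at most $4\lambda^2/\eta^2$, even at threshold $\eta/2$, and the sizes of the balls are bounded independently of $D$.

### 3.3 The Corner Criterion

Candidate equations are vectors in $\mathcal U=\{u:u_i=1,\ \|u\|_1\le\lambda\}$, and $u\cdot Y$ is the candidate residual. For a bandwidth $h$, put $\xi=h^4$ and $\chi(e)=(1-e^2/h^2)_+^4$. Let $S\supseteq\{0\}\cup\mathcal N_{2R}(i)$. Define

$$J(u)=-\mathbb E[\chi''(u\cdot Y)YY^T],\qquad\Gamma(u)=\mathbb E[(u\cdot Y)Y_i],$$

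and let $\Lambda(u)$ be the smallest eigenvalue of $J(u)$ restricted to $S\setminus\{i\}$.

A large $\Lambda(u)$ will force the residual to be close to a multiple of a true noise. That noise may belong to a child of $i$, but it is then uncorrelated with $X_i$, which $\Gamma$ detects.

**Theorem 2** *Let $h\le c$, and let $u\in\mathcal U$ be supported in $S$. The following hold with constants independent of $h$.*

*(a) If $\|u-w_i\|\le2\xi$, then $\Lambda(u)\ge3c_1/4$ and $\Gamma(u)\ge3/(4\lambda)$.*

*(b) If $\Lambda(u)\ge c_1/4$ and $\Gamma(u)\ge1/(4\lambda)$, then $\|u-w_i\|\le C\sqrt h$.*

Proof: Write $v_j=u\cdot d_j$. Lemma 1(b,c) gives, for every $a$ and every $j$ with $v_j\neq0$,

$$a^TJ(u)a=\kappa_jv_j^{-2}\,\mathbb E^\circ[\chi(u\cdot Y^\circ)(a\cdot Y^\circ)^2]+O(h\|a\|^2|v_j|^{-3}). \tag{5}$$

By (A2), $\|J(u)\|\le Ch^{-2}$, the map $J$ is $Ch^{-3}$-Lipschitz, and $\Gamma$ is $C$-Lipschitz.

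(a) At $u=w_i$ and $j=i$, equation (5) reads $J(w_i)=H_i+O(h)$. Also $\Gamma(w_i)=\mathrm{Var}(\varepsilon_i)\ge1/\lambda$. The claim follows from Lemma 1(a) and the Lipschitz bounds.

(b) The identity $(I-B)^{-1}(I-B)=I$ gives $\sum_{j\in\mathcal C}v_jw_{ji}=u_i=1$. By (A3), $\sum_j|v_j|\le\lambda^2$ and $\sum_j|w_{ji}|\le\lambda$. The Cauchy–Schwarz inequality yields

$$1\le\max_j|v_jw_{ji}|^{1/2}\sum_j|v_jw_{ji}|^{1/2}\le\lambda^{3/2}\max_j|v_jw_{ji}|^{1/2}.$$

So some $j$ has $|v_j|\ge\lambda^{-4}$ and $|w_{ji}|\ge\lambda^{-5}>\xi$. By Lemma 2, $i\in\mathcal N_R(j)$. Therefore $\mathcal N_R(j)\subseteq S$, and the part of $w_j$ outside $S$ has norm at most $\xi$.

Take $a=w_j-w_{ji}u$, so that $a_i=0$ and $\|a\|\le C$. Since $a\cdot Y^\circ=-w_{ji}\,u\cdot Y^\circ$ and $\chi$ vanishes outside $[-h,h]$, the first term of (5) is $O(h^2)$. Hence $a^TJ(u)a\le Ch$. For the restriction $a_S$ of $a$ to $S$ we obtain

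$$\tfrac{c_1}{4}\|a_S\|^2\le a_S^TJ(u)a_S\le Ch+Ch^{-2}\xi\le Ch .$$

Thus $\|u-w_j/w_{ji}\|\le C\sqrt h$. If $j\ne i$, then $i$ is a parent of $j$, so $\mathbb E[\varepsilon_jY_i]=0$ and $|\Gamma(u)|\le C\sqrt h$. This contradicts the hypothesis for small $h$. Therefore $j=i$. ■

### 3.4 Refinement to the Optimal Rate

At the true equation, the conditional mean of every variable given the residual is analytic near zero, whether that variable is a cause or an effect. A coefficient error moves the corner and produces an approximate jump. We measure this jump with kernels that nearly annihilate analytic functions, as in change-point estimation [Müller, 1992; Goldenshluger *et al.*, 2006].

Let $h_0=r_0/4$ and $\mathcal I=[-h_0,h_0]$. For an integer $s\ge1$, the kernel $\phi_s$ vanishes outside $\mathcal I$ and is defined as follows.

**Unknown noise ($\gamma=2$):** The kernel is odd, and on $(0,h_0]$ it equals $h_0^{-1}\sum_{n\le s}(2n+1)P_n(1-2e/h_0)$, where $P_n$ are the Legendre polynomials.

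**Laplace noise with scale $b$ ($\gamma=1$):** Let $\psi_s$ be $\mathrm{sgn}$ minus its $L^2(\mathcal I)$ projection onto polynomials of degree at most $s$. Put $K_s=2\psi_s/\|\psi_s\|_2^2$ and $\phi_s(e)=K_s(e)\exp(|e|/\hat b)$. Here $\hat b\in[1/\lambda,\lambda]$ estimates $b$, which lies in the same interval by (A1).

**Lemma 3** *We have $\|\phi_s\|_\infty\le Cs^2$ and $\|\phi_s\|_2^2\le Cs^\gamma$. For $\|a\|\le1/(2\lambda)$, the map $\Phi(u)=\mathbb E[\phi_s(u\cdot Y)Y]$ satisfies*

$$\|\Phi(w_i+a)-H_ia\|\le C\Big(s^{\gamma/2}2^{-s}+\frac{\|a\|+|\hat b-b|}{\sqrt s}+s^2\|a\|^2\Big), \tag{6}$$

*where the term $|\hat b-b|$ is omitted if $\gamma=2$.*

The proof is in Appendix B. By (6), $\Phi$ behaves near $w_i$ like the gradient of a well-conditioned quadratic. We therefore take gradient steps on fresh batches, as in [Balakrishnan *et al.*, 2017], and apply soft thresholding $\mathrm{soft}(x,t)=\mathrm{sgn}(x)(|x|-t)_+$ [Donoho and Johnstone, 1994]. Appendix B specifies the tuning constants.

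**Algorithm 1** Causal regression

Input: $N$ records, a target $i$, and $\lambda,\delta,\gamma$. All expectations are estimated by median-of-means.

1. Split the records into four parts. On the first, estimate the means by $\hat\mu$, and put $\hat Y=(1,X-\hat\mu)$.
2. On the second, run breadth-first search from $i$ to depth $2R$, joining variables whose estimated covariance has absolute value at least $3\eta/4$. Let $S$ consist of $0$ and the indices reached.
3. On the third, estimate $\Lambda$ and $\Gamma$ on a $\xi$-net of the vectors in $\mathcal U$ supported in $S$. Choose any $u$ with $\hat\Lambda(u)\ge c_1/2$ and $\hat\Gamma(u)\ge1/(2\lambda)$.
4. For $s=s_0,\dots,s_1$, repeat the following $T$ times, using fresh records from the fourth part for each estimate.
   - If $\gamma=1$, estimate $\mathbb E|u\cdot\hat Y|$ and clip it to $[1/\lambda,\lambda]$ to get $\hat b$.
   - Estimate the vector $\mathbb E[\phi_s(u\cdot\hat Y)\hat Y]$ by $\hat\Phi$.
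   - Replace $u_l$ by $\mathrm{soft}(u_l-\hat\Phi_l/C_1,\tau_s)$ for all $l\ne i$, and project $u$ onto $\mathcal U$.
5. Return $\hat\beta_{il}=-u_l\mathbf 1\{|u_l|>\tau_{s_1}\}$ for $l\notin\{0,i\}$, and $\hat\beta_{ii}=0$.

The algorithm stops and returns zero if Step 2 meets a degree above $4\lambda^2/\eta^2$ or Step 3 accepts no candidate.

## 4 Prescriptive Pricing

Suppose that the sales of $M$ products form a set $\mathcal Q$ of linear nodes, each with at most $k$ parents. Posting prices $\mathbf p\in\mathcal P$ sets the remaining observed variables, indexed by $\mathcal R$, to values $x(\mathbf p)$. These comprise the prices, their transformations, and the external factors, which are held at given values as in [Wei *et al.*, 2018]. Let $q(\mathbf p)$ be the expected sales under this intervention. With unit costs $r_m$, the profit is

$$\Psi(\mathbf p)=\sum_{m=1}^M(p_m-r_m)q_m(\mathbf p).$$

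Assume that $\mathcal P$ is compact and $x$ is continuous, and that $|p_m-r_m|\le\lambda$ and $|x_l(\mathbf p)-\mathbb EX_l|\le\lambda$ on $\mathcal P$. Run Algorithm 1 for each product with confidence parameter $\delta/M$, and let $\hat{\mathbf p}$ maximize the plug-in profit $\hat\Psi$. Its *regret* is $\max_{\mathcal P}\Psi-\Psi(\hat{\mathbf p})$.

**Theorem 3** *Under the conditions of Theorem 1, suppose $k\tau\le c$. With probability at least $1-\delta$, the regret is at most $CMk\tau$. If in addition $\mathcal P$ is convex, $x(\mathbf p)=(\mathbf p,\mathbf g)$ for fixed $\mathbf g$, and $\Psi$ is $(1/\lambda)$-strongly concave, then the regret is at most $C(Mk\tau)^2$.*

Proof: Since $M\le D$, replacing $\delta$ by $\delta/M$ changes only constants. Write $\mu=\mathbb EX$. The vector $y=q(\mathbf p)-\mu_{\mathcal Q}$ solves

$$(I-\beta_{\mathcal{QQ}})\,y=\beta_{\mathcal{QR}}\,(x(\mathbf p)-\mu_{\mathcal R}),$$

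and $\hat q$ is defined by the same formula with estimates. In the maximum row sum norm, (A3) bounds $(I-\beta_{\mathcal{QQ}})^{-1}$ by $\lambda$, and Theorem 1 bounds $\hat\beta-\beta$ by $Ck\tau$. Hence the estimated inverse exists and differs from the true one by $O(k\tau)$. Also $\|\hat\mu-\mu\|_\infty\le C\tau$ on the event used in Appendix B. So $\|\hat q-q\|_\infty\le Ck\tau$ uniformly on $\mathcal P$, and the regret is at most $2\sup|\hat\Psi-\Psi|\le CMk\tau$.

In the second case, the same bounds apply to the matrix $\partial q/\partial\mathbf p$, so $\|\nabla(\hat\Psi-\Psi)\|_1\le CMk\tau$. Let $\mathbf p^*$ maximize $\Psi$. The regret is at most $CMk\tau\|\hat{\mathbf p}-\mathbf p^*\|$ and at least $\|\hat{\mathbf p}-\mathbf p^*\|^2/(2\lambda)$. Combining these bounds proves the claim. ■

The linear running time concerns demand modeling. Maximizing $\hat\Psi$ is a separate problem, and any additive error of the solver adds to the first regret bound.

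## 5 The Cost of an Unknown Graph

**Theorem 4** *There are absolute constants $\lambda_0,n_0,c>0$ with the following property. Let $n=\min(D,N)\ge n_0$ and $1\le k\le n^{1/30}$, and put*

$$\tau_*^2=\frac{\log n\,\log N}{N}.$$

*For every procedure and each item below, there is a model in $\mathcal M(\lambda_0)$, whose target has Laplace noise and at most $k+1$ parents, on which the stated event has probability at least $1/3$.*

1. *The squared coefficient error is at least $ck\tau_*^2$.*
2. *In a one-product problem with two admissible prices, the regret is at least $ck\tau_*$.*
3. *In a one-product problem with strongly concave profit, the regret is at least $ck^2\tau_*^2$.*

For such $k$, fixed $\delta$ and $D\le N^{O(1)}$, these bounds match Theorems 1 and 3 with $\gamma=1$. If the causal order is known, the factor $\log N$ disappears (Appendix B.3).

The reason for this factor is that an effect can imitate a weak cause. A cause $Z=\pm1$ with coefficient $\theta$ multiplies the Laplace density by about $1+\theta Z\,\mathrm{sgn}(x)$. An effect, acting through a hidden logistic node, can reproduce this factor outside a window of width about $1/\log(1/\theta)$. Only records in that window distinguish the two explanations. Appendix C gives the proof.

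## 6 Conclusion

A continuous demand equation in a regular mixed causal model can be learned in linear time without recovering the graph. For Laplace noise we determined the minimax rates of estimation and pricing regret in the sparse regime.

Three limitations remain. The constants grow very quickly with $\lambda$, and we make no claim about practical performance. For fixed $\lambda$, the assumptions exclude a variable that strongly drives a growing number of others. Finally, the factor $\log N$ in Theorem 4 uses two hidden nodes. For fully observed models, our squared error is shown to be optimal only up to that factor.

## A Proof of Lemma 1

Changing $\varepsilon_j$ by $\zeta$ with $\omega$ fixed changes the exponent of a general node $n$ by $\zeta g_n(x_n)$, where

$$|g_n|\le\sigma_n:=\sum_{l\in\mathcal C}|\beta_{nl}||(d_j)_l|,\qquad\sum_n\sigma_n\le\lambda^2 .$$

Let $\mathbb E_n$ denote expectation under the conditional law (2) before the change. Then

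$$\frac{\pi_\omega(e+\zeta)}{\pi_\omega(e)}=\prod_n\frac{\exp(\zeta g_n(x_n))}{\mathbb E_n\exp(\zeta g_n)} .$$

For complex $|\zeta|\le r_0$, each denominator is within $2|\zeta|\sigma_n\le1/2$ of $1$. Each factor is therefore holomorphic, with modulus at most $\exp(5|\zeta|\sigma_n)$. Together with Cauchy's estimates this gives, for all real $e$,

$$|\pi_\omega(e+\zeta)|\le4\pi_\omega(e),\qquad|\pi_\omega'(e)|+|\pi_\omega''(e)|\le C\pi_\omega(e). \tag{7}$$

**(a)** By (A1), $1/\lambda\le\kappa_j\le2\lambda f_j(0)\le2\lambda^2$. Both $\log f_j$ and $\log\pi_\omega$ are $C$-Lipschitz, so $f_j(e)\pi_\omega(e)\ge c\,\pi_\omega(0)$ on $[-1,1]$. Hence $\mathbb E^\circ G\le C\,\mathbb EG$ for every nonnegative function $G$ of $\omega$.

Now $a\cdot Y^\circ=a'\cdot Y$ with $a'=a-(a\cdot d_j)w_j$, and $\|a'\|\le C$. The fourth-moment bound follows from (A2). By (7), the formula

$$V_j(\zeta)=\int(Y^\circ+\zeta d_j)(Y^\circ+\zeta d_j)^T\pi_\omega(\zeta)\,\nu(d\omega)$$

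then defines a holomorphic extension of norm at most $C$. In particular $\|H_j\|\le C_1$.

If $a_j=0$, then $a=a'-a'_jw_j$, so $\|a'\|\ge1/(1+\lambda)$ and $\mathbb E(a\cdot Y^\circ)^2\ge c$. By (A2) and the Cauchy–Schwarz and Markov inequalities, there is a constant $t$ such that the event $|\varepsilon_j|>t$ contributes at most $c/2$ to this expectation. The complementary event contributes at most $\exp(Ct)\,\mathbb E^\circ(a\cdot Y^\circ)^2$, by (7). This proves the lower bound on $a^TH_ja$.

**(b)** For fixed $\omega$, the function $G(e)=(1+(a\cdot Y)^2)f_j(e)\pi_\omega(e)$ has a $C$-Lipschitz logarithm. Thus $\sup G\le C\int G$, and

$$\int\phi(u\cdot Y^\circ+ve)\,G(e)\,de\le C|v|^{-1}\int\phi\int G .$$

Integrate over $\omega$ and use (A2).

**(c)** For fixed $\omega$, the function $F(e)=P(Y^\circ+ed_j)f_j(e)\pi_\omega(e)$ is continuous, and is $C^2$ on each half-line. Its derivative jumps by $-\kappa_jP(Y^\circ)\pi_\omega(0)$ at zero. Integrate $v^2\chi''(u\cdot Y^\circ+ve)F(e)$ by parts twice, and then integrate over $\omega$. This gives (4) with $\varrho=F''/(f_j\pi_\omega)$. The bound on $\varrho$ follows from (A1), (7) and $\|d_j\|\le\lambda$. ■

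## B Proof of Theorem 1

We drop the subscript $i$ from $w,d,f,\kappa,V,H$. Let $m(e)=\mathbb E[Y\mid\varepsilon_i=e]$, which is column $0$ of $V(e)$.

### B.1 Proof of Lemma 3

First let $\phi$ be smooth and supported in $[-2h_0,2h_0]$, and put $\Phi(u)=\mathbb E[\phi(u\cdot Y)Y]$. Then $\Phi(w)=\int\phi fm$, and the derivative of $\Phi$ at $w$ is $\int\phi'fV=-\int\phi\,(fV)'$. On the ball $\|u-w\|\le1/(2\lambda)$ we have $u\cdot d\ge1/2$. Lemma 1(a,c), with three factors, bounds the second derivative of $\Phi$ on this ball by $C\|\phi\|_\infty$. Therefore

$$\Phi(w+a)=\int\phi fm-\Big(\int\phi\,(fV)'\Big)a+O(\|\phi\|_\infty\|a\|^2). \tag{8}$$

By Lemma 1(b), $u\cdot Y$ has a density. Mollification and dominated convergence thus extend (8) to all bounded measurable $\phi$ supported in $\mathcal I$.

We also use the following consequence of Cauchy's estimates. If a function is holomorphic and bounded by $C$ on $|\zeta|<r_0$, then both it and its derivative are within $O(2^{-s})$ of polynomials of degree at most $s$ on $\mathcal I$. We apply scalar approximation bounds to vectors and matrices by pairing them with unit vectors.

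**Case $\gamma=2$.** Legendre orthogonality gives $\int_0^{h_0}\phi_sp=p(0)$ for polynomials $p$ of degree at most $s$. It also gives $\int_0^{h_0}\phi_s^2=\|\phi_s\|_\infty=(s+1)^2/h_0$. Approximating each branch of $G=fm$ or $G=(fV)'$ by a polynomial, we get

$$\int\phi_sG=G(0+)-G(0-)+O(s2^{-s}).$$

The jump is $0$ for $fm$ and $-H$ for $(fV)'$. Substitution in (8) proves (6).

**Case $\gamma=1$.** For odd $n$,

$$\int_{-1}^1\mathrm{sgn}\cdot P_n=\frac{2\,(P_{n-1}(0)-P_{n+1}(0))}{2n+1}.$$

Since $P_{2l}(0)=(-1)^l4^{-l}\binom{2l}{l}$, the squared orthonormal coefficient of $\mathrm{sgn}$ in odd degree $n$ is at least $c/n^2$. Summing over $n>s$ gives $\|\psi_s\|_2^2\ge c/s$, and so $\|K_s\|_2^2\le Cs$. Polynomials of degree at most $s$ satisfy $\|p\|_\infty\le Cs\|p\|_2$ on $\mathcal I$, so $\|K_s\|_\infty\le Cs^2$. The same bounds hold for $\phi_s$.

By construction, $\int K_s\,\mathrm{sgn}=2$, and $K_s$ is orthogonal to polynomials of degree at most $s$. Jackson's theorem states that a Lipschitz function $G$ on $\mathcal I$ is uniformly within $C\,\mathrm{Lip}(G)/s$ of such a polynomial. Consequently

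$$\Big|\int K_sG\Big|\le C\,\mathrm{Lip}(G)/\sqrt s. \tag{9}$$

Write $\phi_sf=K_sE/(2b)$, where $E(e)=\exp(|e|(1/\hat b-1/b))$. The function $(E-1)m$ has Lipschitz constant $O(|\hat b-b|)$ on $\mathcal I$. Hence

$$\int\phi_sfm=\frac1{2b}\int K_sm+\frac1{2b}\int K_s(E-1)m=O\big(\sqrt s\,2^{-s}+|\hat b-b|/\sqrt s\big).$$

Next, $-\phi_s(fV)'=K_sE\,(\mathrm{sgn}\cdot V/b-V')/(2b)$. The functions $\mathrm{sgn}\cdot(EV-V(0))$ and $EV'$ are $C$-Lipschitz. By (9),

$$-\int\phi_s(fV)'=V(0)/b^2+O(s^{-1/2}).$$

Since $\kappa=1/b^2$, equation (8) gives (6). ■

### B.2 Analysis of Algorithm 1

We set $\tau_s=C_2s^{\gamma/2}2^{-s}$, $c_2=c_1/C_1$ and $C_3=12/c_2$, and choose $T$ with $(1-c_2/2)^T\le1/4$. The constants $C_2$, $s_0$ and $h$ are fixed below, in that order.

**Sampling.** Consider $L$ groups of $n$ independent observations with variance at most $\sigma^2$. The median of the group means is within $2\sigma/\sqrt n$ of the expectation, except with probability at most $\exp(-L/8)$ [Lugosi and Mendelson, 2019].

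Steps 1–3 use $L$ groups. Each estimate in stage $s$ uses $(1+s_1-s)L$ groups of $4^s$ records, where $s_1$ is the largest integer with $16TL4^{s_1}\le N$. Step 4 thus uses at most $2TL4^{s_1}\sum_{n\ge0}(1+n)4^{-n}\le N/4$ records.

Conditioning on earlier batches and taking a union bound, the probability that any estimate fails is at most $CD^2\exp(-L/8)$. This is at most $\delta$ for a suitable $L\le C\log(D/\delta)$. We assume from now on that no estimate fails. In particular, $\Delta=\hat Y-Y$ satisfies $\|\Delta\|_\infty\le C2^{-s_1}$.

**One iteration.** Let $a=u-w$, so $a_i=0$. Suppose that $\|a\|\le1/(4\lambda)$ and that $s$ exceeds a large constant. Then $u\cdot\hat Y=\tilde u\cdot Y$, where $\tilde u$ differs from $u$ only in coordinate $0$, by $u\cdot\Delta=O(2^{-s})$. Thus $\|\tilde u-w\|\le1/(2\lambda)$. In the Laplace case $b=\mathbb E|w\cdot Y|$, so $|\hat b-b|\le C(\|a\|+2^{-s})$.

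By Lemmas 1(b) and 3, the statistic $\phi_s(u\cdot\hat Y)\hat Y_l$ has second moment at most $Cs^\gamma$. Its mean is $\Phi_l(\tilde u)+\Delta_l\Phi_0(\tilde u)$, and $|\Phi_0(\tilde u)|\le Cs^{\gamma/2}$. Therefore

$$\|\hat\Phi-\Phi(\tilde u)\|_\infty\le Cs^{\gamma/2}2^{-s}.$$

On the coordinates other than $i$, Lemma 1(a) gives $\|I-H/C_1\|\le1-c_2$. Apply (6) at $\tilde u$ and take $C_2$ large. On those coordinates we obtain $u-\hat\Phi/C_1=w+y+z$, where

$$\|z\|_\infty\le\tau_s,\qquad\|y\|\le\big(1-c_2+Cs^{-1/2}+Cs^2\|a\|\big)\|a\|+\tau_s .$$

Put $\rho_s^2=\sum_{l=0}^D\min(w_l^2,\tau_s^2)$. When $\tau_s\le1$,

$$\tau_s^2\le\rho_s^2\le\min\big((k+2)\tau_s^2,\ \lambda\tau_s\big),\qquad\rho_s\le2\rho_{s+1}. \tag{10}$$

The number $\mathrm{soft}(w_l+z_l,\tau_s)$ lies between $0$ and $w_l$, and is within $2\tau_s$ of $w_l$. Soft thresholding and projection onto the convex set $\mathcal U\ni w$ are both nonexpansive. The new error $a^+$ therefore satisfies

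$$\|a^+\|\le\|y\|+2\rho_s\le\big(1-c_2+Cs^{-1/2}+Cs^2\|a\|\big)\|a\|+3\rho_s. \tag{11}$$

**Induction over stages.** By (10), $\rho_s$ tends to zero exponentially fast, uniformly over $\mathcal M(\lambda)$. Choose a constant $s_0$ so large that, for $s\ge s_0$ and $\|a\|\le2C_3\rho_s$, the conditions above hold and the bracket in (11) is at most $1-c_2/2$. Then

$$\|a^+\|\le(1-c_2/2)\|a\|+3\rho_s .$$

This recursion preserves the bound $2C_3\rho_s$. After $T$ iterations the error is at most $C_3\rho_s/2+6\rho_s/c_2=C_3\rho_s\le2C_3\rho_{s+1}$, which starts the next stage.

**Initialization.** Choose the constant $h$ so that Theorem 2 applies and its bound $C\sqrt h$ is at most $2C_3\tau_{s_0}$. If $N\ge CL$ with $C$ large, then $s_1\ge s_0$, and Step 2 estimates covariances to within $\eta/4$. The search therefore includes all edges at threshold $\eta$ and only edges at threshold $\eta/2$. Hence $S\supseteq\mathcal N_{2R}(i)$ and $|S|\le C$.

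The net in Step 3 has bounded size. Its statistics have bounded variance by (A2), and replacing $Y$ by $\hat Y$ changes their means by $O(\|\Delta\|_\infty)$. For $N\ge CL$, the errors in $\Lambda$ and $\Gamma$ are thus at most $c_1/4$ and $1/(4\lambda)$. By Lemma 2, some net point lies within $2\xi$ of $w$. Theorem 2 shows that this point is accepted, and that every accepted point has error at most $2C_3\rho_{s_0}$.

**Output.** At the end, $\|a\|\le C_3\rho_{s_1}$. After Step 5, the error in coordinate $l$ is at most $|a_l|+\min(|w_l|,\tau_{s_1})$. Thus $\|\hat\beta_i-\beta_i\|\le(C_3+1)\rho_{s_1}$. At most $\|a\|^2/\tau_{s_1}^2\le C_3^2(k+2)$ non-parents are retained, so the error vector has $O(k)$ nonzero entries. Since $\tau_{s_1}\le C\tau$, both error bounds follow from (10).

**Running time.** Step 2 computes a bounded number of covariance rows, and Step 3 computes a bounded number of statistics. Step 4 uses each record once, at cost $O(D+\log N)$ with the Legendre recurrence. Each projection costs $O(D\log D)$, which is dominated by the cost of its batch. ■

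### B.3 Known Causal Order

Suppose that the order is known and the noise is Laplace. Restrict $u$ to coordinate $0$, the target and its predecessors, and use $\phi(e)=e$. On the updated coordinates, $\Phi(w+a)=\mathbb E[YY^T]a$ holds exactly, and (A2) bounds the eigenvalues and the variances. The recursion above now contracts from any starting point in $\mathcal U$, with $\tau_s=C_22^{-s}$. With a larger constant $T$, this gives Theorem 1 with $\gamma=0$.

## C Proof of Theorem 4

We compare a null model with a mixture over sparse alternatives, a standard device for linear functionals [Cai and Guo, 2017]. All constants in this appendix are absolute. Put

$$b=\lfloor n^{1/10}\rfloor,\qquad m=kb\le n^{2/15},\qquad\Omega=(\log N)/20,\qquad\theta=c_0\tau_*,$$

where $c_0$ is a small constant.

**Imitating the sign function.** Fix an even real function in $C_c^\infty([-1,1])$ that equals $1$ at zero, and let $K$ be its inverse Fourier transform. Put $K_\Omega(x)=\Omega K(\Omega x)$ and $g=\mathrm{sgn}*K_\Omega$. Since $K$ is a Schwartz function with integral one,

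$$|g|\le C,\qquad\int(g-\mathrm{sgn})^2\le C/\Omega. \tag{12}$$

Let $\sigma$ be the logistic function. Then $2\sigma-1=\mathrm{sgn}*\sigma'$, and $\sigma'$ has Fourier transform $\pi t/\sinh\pi t$. Let $\mu$ be the real Schwartz function with Fourier transform $\widehat K(t/\Omega)\sinh(\pi t)/(\pi t)$. It follows that

$$g=(2\sigma-1)*\mu,\qquad\|\mu\|_1\le C(\|\widehat\mu\|_2+\|\widehat\mu'\|_2)\le C\exp(4\Omega)=CN^{1/5}.$$

For large $n_0$ this implies $m\theta\|\mu\|_1\le1$.

**The models.** For $A\subseteq\{1,\dots,m\}$ and $z\in\{\pm1\}^m$, write $z_A=\sum_{l\in A}z_l$. Model $A$ generates its variables in the following order.

1. The variables $Z_l$, $l\in A$, are independent fair signs.
2. The target is $X=\theta\sum_{l\in A}Z_l+\varepsilon$, with standard Laplace noise.
3. A hidden root $U$ has density $|\mu|/\|\mu\|_1$. A hidden bit $W$ equals $1$ with probability $\sigma(X-U)$.
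4. Given $(U,W)$, the signs $Z_l$, $l\notin A$, have joint probabilities
$$2^{-|A^c|}\big(1+\theta\|\mu\|_1(2W-1)\,\mathrm{sgn}(\mu(U))\,z_{A^c}\big).$$

Any further observed variables are independent fair signs. The bit $W$ is a logistic node, and the chain rule expresses the last step through kernels of the form (2).

Let $\mathbb E_0$ refer to a standard Laplace variable and $m$ independent fair signs. Averaging over $(U,W)$ shows that, relative to this product law, $(X,Z)$ has density

$$p_A(x,z)=\exp(|x|-|x-\theta z_A|)\,\big(1+\theta g(x)z_{A^c}\big).$$

We have $p_A=1+O(m\theta)\in[1/2,2]$. The even moments of affine forms are thus within a factor two of those under the product law, and the mean vector has bounded norm. This verifies (A2). Conditions (A1) and (A3) are immediate, so all these models lie in one class $\mathcal M(\lambda_0)$.

**Indistinguishability.** For $|t|\le1$, the difference $\exp(|x|-|x-t|)-1-t\,\mathrm{sgn}\,x$ is $O(t^2)$ when $|x|\ge|t|$, and $O(|t|)$ otherwise. Hence

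$$p_A-p_\emptyset=\theta z_A(\mathrm{sgn}\,x-g(x))+r_A,\qquad|r_A|\le Cm\theta,\qquad\mathbb E_0|r_A|\le C(m\theta)^2 .$$

Using $\mathbb E_0[z_Az_{A'}]=|A\cap A'|$ and (12), we obtain

$$\mathbb E_0\frac{p_Ap_{A'}}{p_\emptyset}=1+\mathbb E_0\frac{(p_A-p_\emptyset)(p_{A'}-p_\emptyset)}{p_\emptyset}\le1+\frac{C\theta^2}{\Omega}|A\cap A'|+C(m\theta)^3. \tag{13}$$

Divide the indices into $k$ blocks of size $b$, and let $A$ contain one uniformly chosen index from each block. Choose $c_0$ so that $CN\theta^2/\Omega\le\frac12\log b$. Let $\chi^2$ be the chi-square divergence of the resulting mixture of $N$-record laws from the $N$-record law of model $\emptyset$. With $A'$ an independent copy of $A$, equation (13) gives

$$1+\chi^2\le\exp\big(CN(m\theta)^3\big)\,\mathbb E\,b^{|A\cap A'|/2}\le\exp\big(CN(m\theta)^3+kb^{-1/2}\big).$$

Here $N(m\theta)^3\le CN^{-1/10}\log^3N$ and $kb^{-1/2}\le Cn^{-1/60}$. For large $n_0$, the total variation distance is therefore at most $1/3$. Every test errs with probability at least $1/3$ under model $\emptyset$ or under some model $A$ in the mixture.

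**Estimation.** The coefficient vector is zero in model $\emptyset$ and has norm $\theta\sqrt k$ in each alternative. An estimate with error below $\theta\sqrt k/2$ decides the test correctly. This proves item 1.

**Pricing.** Use one further observed variable as an independent price $P$, uniform on $[0,2]$, and record the sales $X'=2-P+X$ in place of $X$. The log-odds of $W$ become $X'+P-2-U$. The models thus remain in $\mathcal M(\lambda_0)$ after enlarging $\lambda_0$, and the testing problem is unchanged.

Take zero cost and set every sign to $1$. The expected demand at price $p$ is $2-p$ under the null and $2+k\theta-p$ under each alternative.

With $\mathcal P=\{1/2,\ (3+k\theta)/2\}$, the two hypotheses have different optimal prices, and the wrong price loses at least $k\theta/2$. This proves item 2.

With $\mathcal P=[0,2]$, the optimal prices are $1$ and $1+k\theta/2$, and regret equals the squared distance to the optimum. A regret below $(k\theta/4)^2$ decides the test correctly. This proves item 3. ■

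If the hidden nodes are removed and $g=0$, then (13) holds with $\Omega$ replaced by $1$. The same argument then gives the three bounds for fully observed models, with $\tau_*^2=(\log n)/N$.

## References

[Balakrishnan *et al.*, 2017] Sivaraman Balakrishnan, Martin J. Wainwright, and Bin Yu. Statistical guarantees for the EM algorithm: From population to sample-based analysis. *The Annals of Statistics*, 45(1):77–120, 2017.

[Bodik and Chavez-Demoulin, 2025] Juraj Bodik and Valérie Chavez-Demoulin. Structural restrictions in local causal discovery: Identifying direct causes of a target variable. *Biometrika*, 2025. arXiv:2307.16048.

[Cai and Guo, 2017] T. Tony Cai and Zijian Guo. Confidence intervals for high-dimensional linear regression: Minimax rates and adaptivity. *The Annals of Statistics*, 45(2):615–646, 2017.

[Deng *et al.*, 2026] Chang Deng, Inbeom Lee, and Bryon Aragam. Nonasymptotic causal structure learning in generalized linear DAGs with continuous optimization. *arXiv:2611.11667*, 2026.

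[Donoho and Johnstone, 1994] David L. Donoho and Iain M. Johnstone. Ideal spatial adaptation by wavelet shrinkage. *Biometrika*, 81(3):425–455, 1994.

[Goldenshluger *et al.*, 2006] Alexander Goldenshluger, Alexandre Tsybakov, and Assaf Zeevi. Optimal change-point estimation from indirect observations. *The Annals of Statistics*, 34(1):350–372, 2006.

[Ito and Fujimaki, 2017] Shinji Ito and Ryohei Fujimaki. Optimization beyond prediction: Prescriptive price optimization. *ACM SIGKDD International Conference on Knowledge Discovery and Data Mining*, pages 1833–1841, 2017.

[Jin *et al.*, 2014] Jiashun Jin, Cun-Hui Zhang, and Qi Zhang. Optimality of graphlet screening in high dimensional variable selection. *Journal of Machine Learning Research*, 15:2723–2772, 2014.

[Li and Shimizu, 2018] Chao Li and Shohei Shimizu. Combining linear non-Gaussian acyclic model with logistic regression model for estimating causal structure from mixed continuous and discrete data. *arXiv:1802.05889*, 2018.

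[Lugosi and Mendelson, 2019] Gábor Lugosi and Shahar Mendelson. Mean estimation and regression under heavy-tailed distributions: A survey. *Foundations of Computational Mathematics*, 19:1145–1190, 2019.

[Maeda *et al.*, 2025] Takashi Nicholas Maeda, Shohei Shimizu, and Hidetoshi Matsui. Density ratio-based causal discovery from bivariate continuous-discrete data. *arXiv:2505.08371*, 2025.

[Manring and Huang, 2026] Isaac Manring and Kejun Huang. Kinks vs. smoothness: Identifiability of real analytic nICA for Laplace-like sources. *arXiv:2609.21926*, 2026.

[Mishra and Mitra, 2026] Sambit Mishra and Urbashi Mitra. On the identifiability of mixed ordinal and exponential family causal DAGs under linear parametric models. *arXiv:2609.17942*, 2026.

[Müller, 1992] Hans-Georg Müller. Change-points in nonparametric regression analysis. *The Annals of Statistics*, 20(2):737–761, 1992.

[Oh *et al.*, 2025] Sunmin Oh, Seungsu Han, and Gunwoong Park. Optimal estimation of linear non-Gaussian structure equation models. *Artificial Intelligence and Statistics*, PMLR 258:748–756, 2025.

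[Raskutti *et al.*, 2011] Garvesh Raskutti, Martin J. Wainwright, and Bin Yu. Minimax rates of estimation for high-dimensional linear regression over $\ell_q$-balls. *IEEE Transactions on Information Theory*, 57(10):6976–6994, 2011.

[Shimizu *et al.*, 2006] Shohei Shimizu, Patrik O. Hoyer, Aapo Hyvärinen, and Antti Kerminen. A linear non-Gaussian acyclic model for causal discovery. *Journal of Machine Learning Research*, 7:2003–2030, 2006.

[Wang and Drton, 2020] Y. Samuel Wang and Mathias Drton. High-dimensional causal discovery under non-Gaussianity. *Biometrika*, 107(1):41–59, 2020.

[Wei *et al.*, 2018] Wenjuan Wei, Lu Feng, and Chunchen Liu. Mixed causal structure discovery with application to prescriptive pricing. *International Joint Conference on Artificial Intelligence*, 2018.

[Yao *et al.*, 2025] Ruicong Yao, Tim Verdonck, and Jakob Raymaekers. Causal discovery in mixed additive noise models. *Artificial Intelligence and Statistics*, PMLR 258:3088–3096, 2025.

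[Zeng *et al.*, 2022] Yan Zeng, Shohei Shimizu, Hidetoshi Matsui, and Fuchun Sun. Causal discovery for linear mixed data. *Conference on Causal Learning and Reasoning*, PMLR 177:994–1009, 2022.
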